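# The Pan-Private Counter Is One Laplace Mechanism

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differential privacy under continual observation protects individuals in a system that publishes a new statistic at every step. The basic theorem of the area, due to Dwork, Naor, Pitassi and Rothblum [5], gives a counter with polylogarithmic error that remains private when an observer of all its outputs also reads its memory once.

We give a simpler proof of this theorem, for the same algorithm and with the same constants. We write every count as a telescoping sum that starts at the moment of the intrusion. The outputs and the exposed memory then become a fixed function of one run of the Laplace mechanism. The privacy proof has no case analysis, no decomposition of intervals, and no pairing of executions.

**Categories and Subject Descriptors:** F.2.0 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

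**General Terms:** Algorithms, Security, Theory

## 1. INTRODUCTION

Differential privacy asks that no one person's data have much influence on the distribution of what is published [4]. The easiest way to achieve it is the Laplace mechanism: compute a vector that each person can move only slightly, and add independent noise to its coordinates. In this note we show that the same argument suffices in a setting that has appeared to need more.

**Continual Observation.** Consider a clinic that posts, every minute, the number of positive tests it has seen so far. One test affects all later totals, so protecting $T$ totals with independent noise costs error at least linear in $T$. Dwork, Naor, Pitassi and Rothblum [5], and independently Chan, Shi and Song [3], showed that noise arranged in a binary tree makes the error polylogarithmic.

**Pan-Privacy.** The clinic's computer may also be seized or broken into. An algorithm is *pan-private* [6] if its outputs and a snapshot of its memory are jointly private. The textbook tree mechanism fails this test, since it stores exact partial sums. The main theorem of [5], Theorem 4.1 there, is that a counter storing only a noisy total and some noise values is pan-private, with error $4\log(1/\beta)\log^{2.5}T/\varepsilon$ except with probability $\beta$. That theorem is our subject.

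**Earlier Proofs.** The proof in [5] (see also [7, Chapter 12]) pairs executions on two adjacent streams. It distinguishes whether the differing input precedes or follows the intrusion. In each case it constructs a disjoint dyadic cover of a prefix or a suffix, shifts the noise on that cover, and checks that the shifted values are absent from memory. In the first case it must also shift the initial noise in the opposite direction. Andersson *et al.* [1] analyze a variant of this counter, for privacy with expiration, by the same cover-and-shift method.

Chan, Shi and Song [3] obtain pan-privacy with a different algorithm, which perturbs each partial sum both when it is created and when it is released. This route also treats the inputs before and after the intrusion separately, and it also decomposes prefixes into dyadic intervals.

## 2. OVERVIEW OF OUR RESULTS

**Privacy by Telescoping.** Label each node of the tree by the true count at that time in its interval which is *nearest to the intrusion*, and subtract from each label the label of the parent. The differences along a root-to-leaf path add up to the count at the leaf. Below the root, they vanish wherever the intruder can see the noise. Each input affects at most one of them per level. These three observations are the whole privacy proof.

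Proving privacy by exhibiting an algorithm as a function of noisy linear queries is standard; it is the principle of the matrix mechanism of Li *et al.* [9]. For an intrusion at time $0$, our differences are the coefficients in the tree basis that Bairaktari, Dahl and Larsen [2] use for lower bounds, in a setting without intrusions. What we add is to let the queries depend on the time of the intrusion. This is permitted because they occur only in the analysis. The noise shifts of [5] remain implicit in our argument, but they never have to be constructed.

**Accuracy.** A routine exponential moment bound, as in [3], gives error $O(\log T\cdot\log(T/\beta)/\varepsilon)$. This order is known (see [1, 2]). Bairaktari, Dahl and Larsen [2] and Harrison and Leeman [8] have shown that, for fixed $\varepsilon<1$, expected maximum error $\Omega(\log^2T)$ is unavoidable even without intrusions.

In Section 4.1 we recover the exact expression printed in [5], for every $T\ge2$ for which the algorithm is defined and every $\beta\le1/2$. Some restriction of this kind is implicit in [5], since the printed bound is false for $T=1$ and for $\beta$ near $1$.

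## 3. DEFINITIONS AND TOOLS

We write $\log$ for the base 2 logarithm. As in [5], times are $L$-bit integers, so $T=2^L$, and we take $L\ge1$. A *stream* is a vector $x=(x_0,\dots,x_{T-1})\in\{0,1\}^T$. Its *count* at time $t$ is
$$c(t)=x_0+\dots+x_t .$$
Two streams are *adjacent* if they differ in one position.

### 3.1 Differential Privacy Basics

DEFINITION 3.1. *[4] A randomized map $\mathcal K$ is* $\varepsilon$-differentially private *if $\Pr[\mathcal K(x)\in E]\le e^\varepsilon\Pr[\mathcal K(x')\in E]$ for all adjacent $x,x'$ and all measurable sets $E$.*

The distribution $Lap(\xi)$ has density $e^{-|u|/\xi}/(2\xi)$. Our only privacy tool is the Laplace mechanism.

THEOREM 3.1. *[4] Let $f$ map streams to $\mathbf R^d$, with $\|f(x)-f(x')\|_1\le\Delta$ for all adjacent $x,x'$. Let $\eta$ have independent $Lap(\Delta/\varepsilon)$ coordinates. Then $x\mapsto g(f(x)+\eta)$ is $\varepsilon$-differentially private for every fixed measurable $g$.*

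PROOF. The density of $f(x)+\eta$ at $z$ is a constant times $\exp(-\varepsilon\|z-f(x)\|_1/\Delta)$. By the triangle inequality, replacing $x$ with $x'$ changes it by a factor of at most $e^\varepsilon$. Integrate over $g^{-1}(E)$. □

### 3.2 Event-Level Pan-Privacy

In step $t$, a streaming algorithm reads $x_t$, updates its memory, and outputs a value $y_t$. Steps are atomic, so an intruder can read the memory only between them.

DEFINITION 3.2. *[5, 6] The* view *of an intruder at time $\tau$ consists of the memory just after step $\tau$, together with all outputs $y_0,\dots,y_{T-1}$, past and future. An algorithm is* $\varepsilon$-pan-private against a single intrusion *if, for every $\tau$, this view is an $\varepsilon$-differentially private function of the stream.*

## 4. EVENT-LEVEL PRIVATE COUNTING

DEFINITION 4.1. *[5] An algorithm is a* $(T,\alpha,\beta)$ counter *if $\Pr[\max_t|y_t-c(t)|>\alpha]\le\beta$ on every stream.*

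The *segments* are the intervals obtained from $R=\{0,\dots,T-1\}$ by repeated halving, including $R$ itself and the singletons. Each time lies in $L+1$ segments, of which $L$ are not singletons. Figure 1 shows the counter of [5]. We have only given the name $\eta_R$ to its initial noise.

> **Counter** $(T,\varepsilon)$
>
> **Initialization.** Set $\xi=(L+1)/\varepsilon$. Every noise value is an independent draw from $Lap(\xi)$. Draw $\eta_R$ into the variable *count*, keeping no other copy.
>
> **Processing.** On reading $x_t$:
>
> 1. Add $x_t$ to *count*.
> 2. Draw $\eta_S$ for each segment $S\ne R$ whose first element is $t$.
> 3. Output $y_t=\mathit{count}+\sum_{S\ni t,\,S\ne R}\eta_S$.
> 4. Erase $\eta_S$ for each segment $S\ne R$ whose last element is $t$.

**Figure 1: The Counter of [5]**

Thus the outputs are
$$y_t=c(t)+\sum_{S\ni t}\eta_S. \tag{1}$$
After step $\tau$ the memory holds $c(\tau)+\eta_R$, and the values $\eta_S$ for the segments $S\neq R$ that contain both $\tau$ and $\tau+1$.

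THEOREM 4.1. *For every $\varepsilon>0$, the algorithm of Figure 1 is $\varepsilon$-pan-private against a single intrusion. For every $0<\beta<1$, it is a $(T,\alpha,\beta)$ counter with*
$$\alpha=2(L+1)\bigl(L+1+\ln(1/\beta)\bigr)/\varepsilon .$$

PROOF.

**Accuracy.** By (1), each error $y_t-c(t)$ is a sum of $L+1$ independent noise values. Each of these satisfies $\mathbf E\,e^{\pm\eta_S/(2\xi)}=\frac12\int e^{\pm u/2-|u|}\,du=4/3$. Markov's inequality and a union bound over $T$ times and two signs give
$$\Pr\bigl[\max_t|y_t-c(t)|>\alpha\bigr]\le 2T\Bigl(\frac43\Bigr)^{L+1}e^{-\alpha/(2\xi)}=\Bigl(\frac{8}{3e}\Bigr)^{L+1}\beta\le\beta .$$

**Pan-Privacy.** Fix $\tau$, and let $m(S)$ be the element of the segment $S$ nearest to $\tau$. Define a vector $f=f(x)$, indexed by segments, by
$$f_R=c(\tau),\qquad f_S=c(m(S))-c(m(P))\quad\text{when $S$ is a half of $P$},$$
and let $z=f+\eta$.

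*The view is a fixed function of $z$.* The sum of $f_S$ over the segments containing $t$ telescopes to $c(m(\{t\}))=c(t)$. Hence $y_t=\sum_{S\ni t}z_S$ by (1). The stored *count* is $z_R$. Every stored $\eta_S$ has $\tau\in S$, so $m(S)=m(P)=\tau$ and $\eta_S=z_S$.

*The sensitivity of $f$ is at most $L+1$.* Of the two halves of a segment $P$, the one containing $m(P)$ has $m(S)=m(P)$, and so $f_S=0$. For the other, $f_S$ is a difference of counts at two times in $P$, which is, up to sign, a sum of distinct inputs from $P$. So $x_j$ can affect only $f_R$ and one coordinate for each of the $L$ non-singleton segments $P\ni j$. It moves each of these by at most $1$.

Theorem 3.1, with $\Delta=L+1$, completes the proof. □

Figure 2 shows an example. The entries in column $t$ add up to $c(t)$, column $\tau$ is zero below the root, and no input appears twice in a row.

```
 t =  0     1     2     3     4     5     6     7
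   +-----------------------------------------------+
   |                 x0 + x1 + x2                  |
   +-----------------------+-----------------------+
   |           0           |        x3 + x4        |
   +-----------+-----------+-----------+-----------+
   |    -x2    |     0     |     0     |  x5 + x6  |
   +-----+-----+-----+-----+-----+-----+-----+-----+
   | -x1 |  0  |  0  | x3  |  0  | x5  |  0  | x7  |
   +-----+-----+-----+-----+-----+-----+-----+-----+
```

**Figure 2: The Vector $f$ for $T=8$ and $\tau=2$**

REMARK 4.1. The intruder may choose $\tau$ by watching the outputs. Fix its coins. The event that it intrudes at time $s$ and sees a view in $E$ is determined by the view for the fixed time $s$, so it obeys the inequality of Definition 3.1. Now sum over $s$.

Since $f$ is linear, the proof also covers real-valued streams, with adjacency meaning $\|x-x'\|_1\le1$. This is the version needed for the application to expert advice in [5].

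### 4.1 The Bound in Its Original Form

What remains is a comparison of constants.

COROLLARY 4.2 (THEOREM 4.1 OF [5]). *For $T=2^L\ge2$, $\varepsilon>0$ and $0<\beta\le1/2$, the algorithm of Figure 1 is $\varepsilon$-pan-private against a single intrusion and is a $(T,\,4\log(1/\beta)\log^{2.5}T/\varepsilon,\,\beta)$ counter.*

PROOF. Let $b=\log(1/\beta)\ge1$. For $L\ge2$, the error $\alpha$ of Theorem 4.1 satisfies
$$\varepsilon\alpha\le2(L+1)(L+1.7)\,b\le2(1.5L)(1.85L)\,b\le4\sqrt2\,L^2b\le4L^{2.5}b .$$

For the two-step counter, $L=1$, we compute directly. A sum of two independent $Lap(1)$ variables has density $(1+|u|)e^{-|u|}/4$. So each of the two errors exceeds $4b/\varepsilon=2b\xi$ in magnitude with probability $p=(1+b)e^{-2b}$. The ratio $p/\beta^2=(1+b)(2/e)^{2b}$ decreases for $b\ge1$, starting from $8/e^2<9/8$. Hence
$$p\le\tfrac98\beta^2\le\tfrac12\beta+\tfrac18\beta^2\le1-\sqrt{1-\beta}.$$
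Given $\eta_R$, the two errors are independent and identically distributed. By Jensen's inequality, both are within the bound with probability at least $(1-p)^2\ge1-\beta$. □

REMARK 4.2. The statement in [5] asks only that its parameters be positive, but it cannot hold in all that range. For $T=1$ it promises zero error. For $T\ge2$, condition on all noise except that of the singletons. This shows that all errors are at most $a$ in magnitude with probability at most $(a/\xi)^T$. For the printed value of $a$, with $T$ fixed and $\beta\to1$, this is $O((1-\beta)^2)$, which is eventually less than $1-\beta$. Theorem 4.1 needs no such restriction on $\beta$.
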